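\documentclass{amsart}
\usepackage{a4wide,amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\LL}{\mathcal L}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Tt}{(T(t))_{t\ge 0}}
\newcommand{\lap}{\partial\bar\partial}

\begin{document}

\title[A direct proof of the zero-class admissibility test]{A direct proof of the zero-class admissibility test for three classes of semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jacob, Partington and Pott showed that a modified Weiss condition characterizes infinite-time zero-class admissibility for three classes of bounded $C_0$-semigroups on Hilbert space: contraction semigroups with finite-dimensional outputs, exponentially stable right-invertible semigroups, and analytic semigroups for which the square root of the negative generator is infinite-time admissible. A short, self-contained proof of their theorem is given. In each class the admissibility constant on $(0,\eta)$ is shown to be comparable with the Weiss constant on the half-plane $\re s\ge 1/\eta$. No case of the Weiss conjecture is assumed. The contraction case comes down to the mean value inequality for one explicit subharmonic function.
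\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $H$ and $Y$ be complex Hilbert spaces. This note concerns the observed system
\[
\dot x(t)=Ax(t),\qquad y(t)=Cx(t),\qquad t\ge 0,
\]
in which $A$ generates a bounded $C_0$-semigroup $\Tt$ on $H$ and $C\in\LL(D(A),Y)$, the domain $D(A)$ carrying the graph norm. We write $M=\sup_{t\ge0}\|T(t)\|$ and $R(s)=(sI-A)^{-1}$. Two quantities will be compared, one in the time domain and one in the frequency domain.

\begin{definition}
For $\eta>0$ let $K_\eta\in[0,\infty]$ be the least constant with
\[
\int_0^\eta\|CT(t)x\|^2\,dt\le K_\eta^2\|x\|^2,\qquad x\in D(A).
\]
We call $C$ \emph{infinite-time admissible} if $\sup_{\eta>0}K_\eta<\infty$, and \emph{infinite-time zero-class admissible} if also $K_\eta\to0$ as $\eta\to0$.
\end{definition}

\begin{definition}
For $r>0$ let
\[
m_r=\sup_{\re s\ge r}\sqrt{\re s}\,\|CR(s)\|\in[0,\infty].
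\]
The \emph{Weiss condition} is that $\sup_{r>0}m_r<\infty$. The \emph{modified Weiss condition} {\rm(B1)} requires also that $m_r\to0$ as $r\to\infty$.
\end{definition}

The zero class goes back to work of Xu, Liu and Yung \cite{XLY} on exact observability. Condition (B1) is due to Jacob, Partington and Pott \cite{JPP}; our $m_r$ is the least nonincreasing choice of the constants in their formulation. Their main result \cite[Theorem 3.3]{JPP} says that (B1) is equivalent to infinite-time zero-class admissibility in each of the following situations:
\begin{enumerate}
\item[(a)] $\Tt$ consists of contractions and $\dim Y<\infty$;
\item[(b)] $\Tt$ is right-invertible and exponentially stable;
\item[(c)] $\Tt$ is analytic and $(-A)^{1/2}$ is infinite-time admissible.
\end{enumerate}
They also show that the equivalence fails for general bounded semigroups.

The proof in \cite{JPP} depends on three earlier theorems, by which the Weiss condition implies infinite-time admissibility. These are due to Jacob and Partington \cite{JP} in case (a), to Weiss \cite{We} in case (b), and to Le Merdy \cite{LM} in case (c). They are applied to all the generators $A-\lambda I$, $\lambda>0$, and an argument by contradiction with infinite direct sums is used to control the constants. The converse passes through a further condition on truncated Fourier integrals. The deepest ingredient is \cite{JP}, which rests on the functional model for contractions and the reproducing kernel thesis for Hankel operators \cite{Bo}. Two ingredients have since been simplified. Treil \cite{Tr} derived the reproducing kernel thesis from Green's formula and Uchiyama's lemma, and Bounit, Driouich and El-Mennaoui \cite{BDE} proved Le Merdy's theorem without the $H^\infty$-calculus.

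Here we prove directly that, under (a), (b) or (c), the numbers $K_\eta$ and $m_{1/\eta}$ are comparable, uniformly in $\eta>0$. This contains the theorem of \cite{JPP} together with the three results on which it relied. Beyond textbook facts on semigroups, the only tools are the identities of Parseval and Plancherel, integration by parts, and the mean value inequality for smooth subharmonic functions. The main saving is in case (a). Our argument there descends from Treil's, but it works with the resolvent itself and needs only one subharmonic function; Remark \ref{rem:treil} gives a precise comparison.

Section \ref{sec:discrete} contains this argument, in discrete time. Section \ref{sec:main} proves the main theorem and closes with remarks on sources and constants.

\section{A resolvent condition for discrete-time admissibility}\label{sec:discrete}

The following statement is the discrete Weiss conjecture for contractions, which, apart from the value of the constant, was established by Harper \cite{Har}. We prove it from first principles. Inner products are linear in the first variable, and $\int_\TT$ denotes the mean over the unit circle. Recall that $\lap=\frac14\Delta$, and that $\lap\langle u,w\rangle=\langle u',w'\rangle$ for holomorphic functions $u,w$ with values in a Hilbert space.

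\begin{proposition}\label{prop:discrete}
Let $V$ be a contraction on $H$, and let $b\in H$ and $m\ge0$ satisfy
\begin{equation}\label{eq:hyp}
(1-|z|^2)\,\|(I-zV)^{-1}b\|^2\le m^2,\qquad |z|<1.
\end{equation}
Then $\sum_{n=0}^\infty|\langle V^nb,x\rangle|^2\le16\,m^2\|x\|^2$ for all $x\in H$.
\end{proposition}

\begin{proof}
By scaling we may take $m=1$. Condition \eqref{eq:hyp} is inherited by $rV$ for $0<r<1$, and the conclusion passes to the limit $r\to1$, so we may also assume $\|V\|<1$. Let $D=(I-V^*V)^{1/2}$ and define
\[
g=(I-zV)^{-1}b,\qquad f=\tfrac14\langle g,x\rangle,\qquad \varphi=zDg,\qquad \psi=zD(I-zV)^{-1}x .
\]
These functions of $z$ are holomorphic near the closed unit disc. Put $v=(f,\psi)$, with values in $\CC\oplus H$, and $\Phi=(1-|z|^2)\|g\|^2$. Then $\Phi\le1$ in the disc and $\Phi=0$ on $\TT$. We claim that
\[
U=(1+e^{1-\Phi})\|v\|^2-2\re\langle\varphi,f\psi\rangle
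\]
is subharmonic in the disc.

Since $g=b+V(zg)$, we have $g'=V(zg)'$. As $\Phi=\|g\|^2-\|zg\|^2$, this gives
\begin{equation}\label{eq:key}
-\lap\Phi=\|(zg)'\|^2-\|V(zg)'\|^2=\|\varphi'\|^2 .
\end{equation}
Hence, by the product rule and $\Phi\le 1$,
\begin{equation}\label{eq:weight}
\lap\bigl(e^{1-\Phi}\|v\|^2\bigr)
=e^{1-\Phi}\bigl(\|v'-(\partial\Phi)v\|^2-\|v\|^2\,\lap\Phi\bigr)\ge\|\varphi'\|^2\|v\|^2 .
\end{equation}
Moreover $\|(f\psi)'\|\le|f'|\,\|\psi\|+|f|\,\|\psi'\|\le\|v\|\,\|v'\|$. Therefore
\[
\lap U\ge\|v'\|^2+\|\varphi'\|^2\|v\|^2-2\|\varphi'\|\,\|v\|\,\|v'\|
=\bigl(\|v'\|-\|\varphi'\|\,\|v\|\bigr)^2\ge0,
\]
as claimed.

It remains to average $U$ over $\TT$. For $u\in H$ the series $\sum_{n\ge0}\langle DV^nu,DV^nx\rangle$ telescopes to $\langle u,x\rangle$. Parseval's identity thus yields
\[
\int_\TT\|\psi\|^2=\|x\|^2,\qquad
\int_\TT\langle\varphi,z^j\psi\rangle=\sum_{n=0}^\infty\langle DV^{n+j}b,DV^nx\rangle=\langle V^jb,x\rangle\quad(j\ge0).
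\]
Let $S=\sum_{j\ge0}|\langle V^jb,x\rangle|^2$, which is finite as $\|V\|<1$. Since $f=\frac14\sum_{j\ge0}\langle V^jb,x\rangle z^j$, we get $\int_\TT|f|^2=S/16$ and $\int_\TT\langle\varphi,f\psi\rangle=S/4$. Now $U(0)\ge0$ because $\varphi(0)=0$, and $1+e<4$. The mean value inequality gives
\[
0\le U(0)\le\int_\TT U\le4\Bigl(\frac S{16}+\|x\|^2\Bigr)-\frac S2=4\|x\|^2-\frac S4 . \qedhere
\]
\end{proof}

\begin{remark}\label{rem:treil}
The shortest route to Proposition \ref{prop:discrete} that we know from the literature is to embed $V$ in a vector-valued backward shift, translate both inequalities into statements about a Hankel operator (compare \cite[Section 3]{JPPW}), and apply \cite{Tr}. Treil's proof in turn expresses the action of that operator on reproducing kernels through Poisson extensions of the symbol. It then expands the Hankel form by Green's formula, and estimates each of the two resulting area integrals by the Littlewood--Paley identity and Uchiyama's lemma.

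Three ideas are borrowed from this route. The weight and the computation in \eqref{eq:weight} come from the proof of Uchiyama's lemma, see \cite[Lemma 2.5]{Tr} and \cite{PTW}. The term $\langle\varphi,f\psi\rangle$ corresponds to the integrand of Treil's Hankel form. The telescoping sum is the familiar identity behind the shift model. The difference is that the one-line identity \eqref{eq:key} replaces the translation to Hankel operators and the computation with kernels, while completing the square in $\lap U$ replaces all the area integral estimates. The price is the constant $16$, where \cite{Tr} would give $4e$.
\end{remark}

\section{A resolvent condition for zero-class admissibility}\label{sec:main}

We return to continuous time. For $x\in D(A)$ the orbit $T(\cdot)x$ is bounded and continuous in the graph norm. Hence $CT(\cdot)x$ is bounded and continuous, and for $\re s>0$
\begin{equation}\label{eq:laplace}
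CR(s)x=\int_0^\infty e^{-st}CT(t)x\,dt,\qquad
CR(s)^2x=\int_0^\infty te^{-st}CT(t)x\,dt .
\end{equation}
One half of the comparison needs none of the assumptions (a)--(c).

\begin{proposition}\label{prop:nec}
For every bounded $C_0$-semigroup and every $C\in\LL(D(A),Y)$, we have $m_{1/\eta}\le2MK_\eta$ for all $\eta>0$.
\end{proposition}

\begin{proof}
Let $\sigma=\re s\ge1/\eta$ and $x\in D(A)$. Cut the first integral in \eqref{eq:laplace} into intervals of length $1/\sigma\le\eta$ and use the Cauchy--Schwarz inequality on each:
\[
\|CR(s)x\|\le\sum_{n=0}^\infty e^{-n}\sigma^{-1/2}K_\eta\|T(n/\sigma)x\|\le2MK_\eta\,\sigma^{-1/2}\|x\| .
\]
This suffices, since $CR(s)$ is bounded and $D(A)$ is dense.
\end{proof}

The last assertion of the next result is \cite[Theorem 3.3]{JPP}. As usual, right-invertibility means that $T(t)$ has a bounded right inverse for one, and hence for every, $t>0$.

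\begin{theorem}\label{thm:main}
Suppose that $A$ generates a bounded $C_0$-semigroup $\Tt$ on $H$, that $C\in\LL(D(A),Y)$, and that at least one of the following is true:
\begin{enumerate}
\item[(a)] $\Tt$ consists of contractions and $\dim Y<\infty$;
\item[(b)] $\Tt$ is right-invertible and exponentially stable;
\item[(c)] $\Tt$ is analytic and $(-A)^{1/2}$ is infinite-time admissible.
\end{enumerate}
Then there is a constant $c>0$, independent of $C$ and $\eta$, such that
\begin{equation}\label{eq:main}
\frac1{2M}\,m_{1/\eta}\le K_\eta\le c\,m_{1/\eta},\qquad\eta>0 .
\end{equation}
In particular, $C$ is infinite-time zero-class admissible if and only if it satisfies {\rm(B1)}.
\end{theorem}

\begin{proof}
The last assertion is immediate from \eqref{eq:main}, and the lower bound in \eqref{eq:main} is Proposition \ref{prop:nec}. For the upper bound fix $\eta>0$ and $x\in D(A)$, write $\lambda=1/\eta$ and $m=m_\lambda$, and assume $m<\infty$.

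\medskip
\emph{Case} (a). First let $Y=\CC$. The operator $A_\lambda=A-\lambda I$ is dissipative, so its Cayley transform $W=(I+A_\lambda)(I-A_\lambda)^{-1}$ is a contraction. Let $b\in H$ represent the bounded functional $C(I-A_\lambda)^{-1}$. For $|z|\le1$, $z\ne-1$, put $s=(1-z)/(1+z)$. Then
\[
\re s=\frac{1-|z|^2}{|1+z|^2},\qquad I-zW=(1+z)(sI-A_\lambda)(I-A_\lambda)^{-1},
\]
and consequently
\begin{equation}\label{eq:cayley}
F_u(z):=\langle(I-zW)^{-1}u,b\rangle=\frac{CR(\lambda+s)u}{1+z},\qquad u\in H .
\end{equation}
Taking the supremum over $\|u\|\le1$, we find for $|z|<1$ that
\[
(1-|z|^2)\|(I-\bar zW^*)^{-1}b\|^2=(\re s)\,\|CR(\lambda+s)\|^2\le m^2 .
\]
By Proposition \ref{prop:discrete} with $V=W^*$, the Taylor coefficients $\langle W^nx,b\rangle$ of $F_x$ satisfy $\sum_n|\langle W^nx,b\rangle|^2\le16m^2\|x\|^2$. By \eqref{eq:cayley}, $F_x$ is continuous on the closed disc except possibly at $-1$. Parseval's identity on circles of radius $r\to1$ and Fatou's lemma therefore give $\int_\TT|F_x|^2\le16m^2\|x\|^2$.

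For $z=e^{i\theta}$ we have $s=i\omega$ with $\omega=-\tan(\theta/2)$ and $|d\omega|=2|1+z|^{-2}d\theta$. So \eqref{eq:laplace} and Plancherel's theorem give
\[
e^{-2}\int_0^\eta|CT(t)x|^2dt\le\int_0^\infty e^{-2\lambda t}|CT(t)x|^2dt
=\frac1{2\pi}\int_\RR|CR(\lambda+i\omega)x|^2d\omega=2\int_\TT|F_x|^2 .
\]
Thus $K_\eta^2\le32e^2m^2$. For general $Y$, we apply this to the coordinates of $C$ in an orthonormal basis and add, obtaining $K_\eta^2\le32e^2(\dim Y)\,m^2$.

\medskip
\emph{Case} (b). Let $u\in D(A)$. We use \eqref{eq:laplace}, the bound $\|CR(\lambda+i\omega)\|^2\le m^2/\lambda$, and Plancherel's theorem twice:
\begin{align*}
\int_0^\infty(\lambda t)^2e^{-2\lambda t}\|CT(t)u\|^2dt
&=\frac{\lambda^2}{2\pi}\int_\RR\|CR(\lambda+i\omega)^2u\|^2d\omega
\le\frac{\lambda m^2}{2\pi}\int_\RR\|R(\lambda+i\omega)u\|^2d\omega\\
&=\lambda m^2\int_0^\infty e^{-2\lambda t}\|T(t)u\|^2dt\le M^2m^2\|u\|^2 .
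\end{align*}
The weight on the left is at least $e^{-4}$ on $[\eta,2\eta]$, so
\begin{equation}\label{eq:block}
\int_0^\eta\|CT(t)T(\eta)u\|^2dt\le e^4M^2m^2\|u\|^2 .
\end{equation}
Let $L$ be a bounded right inverse of $T(1)$. If $\eta\le1$, apply \eqref{eq:block} to $u_n=nR(n)T(1-\eta)Lx\in D(A)$. As $n\to\infty$ we have $u_n\to T(1-\eta)Lx$ in $H$, while $T(\eta)u_n=nR(n)x\to x$ in the graph norm. Hence
\[
K_\eta\le e^2M^2\|L\|\,m_{1/\eta},\qquad 0<\eta\le1 .
\]
The case $\eta>1$ follows from the case $\eta=1$, because then $m_1\le m_{1/\eta}$ and $K_\eta^2\le K_1^2\sum_{n\ge0}\|T(n)\|^2$. The series converges by exponential stability.

\medskip
\emph{Case} (c). The closed operator $B=(-A)^{1/2}$ commutes with the semigroup and satisfies $B^2=-A$. By analyticity, $T(t)$ maps $H$ boundedly into $D(A)$ for $t>0$. By assumption there is a constant $\kappa$ with $\int_0^\infty\|BT(t)u\|^2dt\le\kappa^2\|u\|^2$ for $u\in D(A)$. For such $u$,
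\[
t\,\|BT(t)u\|^2=\int_0^t\|T(t-r)BT(r)u\|^2dr\le M^2\kappa^2\|u\|^2 .
\]
Thus $\|BT(t)\|\le M\kappa\,t^{-1/2}$ and $\|AT(t)\|\le\|BT(t/2)\|^2\le2M^2\kappa^2/t$ for all $t>0$. With $a=M+2M^2\kappa^2$ we obtain
\begin{equation}\label{eq:point}
\|CT(t)\|\le\|CR(1/t)\|\,\|(t^{-1}I-A)T(t)\|\le a\,m\,t^{-1/2},\qquad0<t\le\eta .
\end{equation}
The output $y(t)=CT(t)x$ is bounded, and it is continuously differentiable for $t>0$, with $y'(t)=CAT(t)x=-CT(t/3)\,BT(t/3)\,BT(t/3)x$. Hence
\begin{equation}\label{eq:deriv}
t\,\|y'(t)\|\le3aM\kappa\,m\,\|BT(t/3)x\|,\qquad0<t\le\eta .
\end{equation}
Finally, we integrate the inequality
\[
\bigl(t\|y\|^2\bigr)'=\|y\|^2+2t\re\langle y',y\rangle\ge\tfrac12\|y\|^2-2t^2\|y'\|^2
\]
over $(0,\eta)$ and insert \eqref{eq:point} and \eqref{eq:deriv}:
\[
\int_0^\eta\|y\|^2dt\le2\eta\|y(\eta)\|^2+4\int_0^\eta t^2\|y'\|^2dt
\le a^2\bigl(2+108M^2\kappa^4\bigr)m^2\|x\|^2 . \qedhere
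\]
\end{proof}

\begin{remark}
The individual devices in this section are known. The shift by $\lambda=1/\eta$ in case (a) is taken from \cite{JPP}, and the passage to discrete time is standard, see \cite[Proposition 4.3]{JPPW}. For the use of Plancherel's theorem with a product of two resolvents in case (b), compare \cite{We} and \cite{Zw05}. In case (c), the bound on $BT(t)$ is of a kind used in \cite{Zw10}, estimate \eqref{eq:point} is a local form of one in \cite[Theorem 2.3]{Haa}, and the last step is the classical proof of Hardy's inequality. An earlier elementary treatment of infinite-time admissibility in that case is \cite{BDE}. Carrying out the estimates on the interval $(0,\eta)$ is what makes a separate uniformity argument unnecessary.
\end{remark}

\begin{remark}
The constant $c$ depends only on $\dim Y$ in case (a), on $M$, $\|L\|$ and $\sum_n\|T(n)\|^2$ in case (b), and on $M$ and $\kappa$ in case (c). The quantities $\|L\|$ and $\kappa$ are not among the parameters listed in \cite[Proposition 2.1]{JPP}, but they cannot be left out. To see this, restrict the $N$th system of \cite[Lemma 4.2]{JPP}, which is based on \cite{JZ}, to the span of the first $N$ basis vectors. The resulting finite-dimensional systems satisfy both (b) and (c). Their stability, sectoriality and Weiss bounds are uniform in $N$, and yet $K_1\to\infty$ as $N\to\infty$.
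\end{remark}

\end{document}
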